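\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Graph}{Graph}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Monotone Selections of Minimal Points, Positive Multipliers, and Sensitivity in Set-Valued Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether the constraints of a convex set-valued vector program can be relaxed continuously so that the chosen point stays minimal and no objective ever gets worse. The objective space is finite-dimensional, with a closed pointed solid ordering cone, and the upper value map has closed graph. We prove that this is possible from every minimal point, proper or not, along every ray of relaxations and along every continuous path whose increments stay uniformly inside the constraint cone. On a ray, under Slater's condition and while all objectives can still be improved, the rate of change is given almost everywhere by a positive linear Lagrange multiplier. Existence can fail with infinitely many objectives, and also on a staircase path with two constraints and five objectives. We then consider selections on open sets of right-hand sides. For $m$ inequality constraints and $p$ componentwise ordered objectives, local monotone selections pass through a dense subset of the graph of the marginal map of every such program if and only if $m=1$ or $p\leq 3$. Density holds for all $m$ and $p$ when monotonicity is required only on a closed cone of strictly positive relaxations.
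\end{abstract}

\noindent\textbf{AMS classification:} 90C29, 90C25, 90C31, 49J53

\section{Introduction}

Sensitivity analysis describes how the optimal values of a program respond to changes in its constraints. For scalar convex programs the description is classical \cite[Chapter 8]{Luenberger}. The marginal function is convex and decreasing, and its rate of decrease is a Lagrange multiplier. The multiplier is positive because a relaxation can do no harm. In a vector program, the marginal function becomes a set-valued map $M$, whose values are sets of minimal points.

The usual approach to $M$ is infinitesimal. Its contingent derivative was studied by Tanino \cite{Tanino} and Shi \cite{Shi}. Garc\'ia-Casta\~no and Melguizo Padial \cite{GM1,GM2} expressed the minimal points of this derivative through a convex process, the Lagrange process. They also showed that, under Slater's condition, pointed closed convex processes serve as multipliers at all minimal points; see \cite{GM3} for non-convex programs. These results describe directions in which a minimal point may move, but they do not provide a curve of minimal points. They also leave aside the meaning of positivity, although the multipliers of the classical vector theory are positive operators \cite{Corley,TS}. To read such operators as rates of change, one needs a selection of $M$ along which no objective gets worse as the constraints are relaxed.

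The same requirement appears in bargaining and fair division, where one asks whether everyone can benefit from growth \cite{MT}. Kalai's proportional solution \cite{Kalai} is monotone, but it gives only weakly minimal points. An example going back to Luce and Raiffa \cite{LR} shows that no rule defined on all convex sets is both monotone and minimal. O'Neill, Samet, Wiener, and Winter \cite{OSWW} obtained monotone paths for families of smooth frontiers with strictly positive normals, where the two notions of minimality coincide. For finitely many successive relaxations the problem is easy, since each point can be replaced by a minimal point below it. The difficulty is to pass to a continuum, because a limit of minimal points need not be minimal \cite{ABB,CKKR}. We know of no earlier existence theorem for general convex programs.

In this paper, we treat convex programs with a finite-dimensional objective space and an upper value map with closed graph. Our main result, Theorem~\ref{ThPath}, shows that every minimal point is the origin of a continuous monotone curve of minimal points, provided that the rate of relaxation never grows by more than a fixed factor. This covers all rays, and all continuous paths with increments uniformly inside the constraint cone. No smoothness, proper efficiency, or constraint qualification is needed. On rays, under Slater's condition and while all objectives can still be improved, the derivative of the curve is given almost everywhere by a positive linear multiplier and is a minimal point of the Lagrange process. In this sense the curve integrates the sensitivity formula of \cite{GM2}.

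With several constraints, one may also ask for a choice that does not depend on the path. For the componentwise order, we prove that local selections of this kind exist densely if there are at most three objectives, and that with four objectives they may be absent from a whole open region. With finitely many inequality constraints, density is restored for any number of objectives if the cone of relaxations is shrunk to a closed cone in its interior. This parallels the passage from half-spaces to pointed cones in \cite{GM2}.

Some of our tools are adapted from other fields. The time discretization in Lemma~\ref{LemPath} resembles those used for sweeping processes and rate-independent systems \cite{MielkeTheil,Moreau}, and its one-step estimate is the usual one for greedy algorithms \cite{NWF}. Lemma~\ref{LemRidge} combines a local form of Asplund's theorem on $k$-extreme points \cite{Asplund} with the partial minimization of \cite{LOS}. Two of our counterexamples are built on a variant of the non-closed efficient set in \cite{ABB}.

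The material is arranged as follows. Section~\ref{SecPrel} fixes the notation. In Section~\ref{SecPath} we formulate the program, construct the monotone curves, and show by examples that the restrictions on the dimension and on the path cannot be dropped. Section~\ref{SecSens} relates the curves to multipliers. Section~\ref{SecLocal} deals with selections on open sets, and ends with the classification in Corollary~\ref{CorClass}. Section~\ref{SecConc} contains a summary and some open questions.

\section{Preliminaries and Notation}\label{SecPrel}

Throughout, $Z$ is a normed space preordered by a solid convex cone $Z_+\neq Z$. Except in Example~\ref{ExInfinite}, $Y$ is a finite-dimensional normed space, ordered by a closed, convex, pointed, and solid cone $Y_+$. We write $y\leq y'$ if $y'-y\in Y_+$ and $y<y'$ if $y'-y\in\inte Y_+$, and likewise in $Z$. The cones of positive continuous functionals are $Y_+^*$ and $Z_+^*$. A functional $e^*\in\inte Y_+^*$ is called strictly positive; it satisfies $\|k\|\leq c\langle e^*,k\rangle$ on $Y_+$ for some constant $c$. A continuous linear operator $T:Z\to Y$ is positive if $T(Z_+)\subset Y_+$. For $A\subset Y$, we write $y\in\Min A$ if $A\cap(y-Y_+)=\{y\}$. The symbols $\ri$ and $\aff$ stand for relative interior and affine hull, $B_Z$ is the closed unit ball of $Z$, and $\one$ is a vector of ones. For a set-valued map $W$, the contingent derivative $DW(z,y)$ is the map whose graph is the contingent cone to $\Graph(W)$ at $(z,y)$; see \cite{AF}.

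We will use the following standard facts.
\begin{itemize}
\item[(F1)] Let $w_0$ minimize a convex function $\varphi$ on a convex set subject to $\gamma(w)\leq0$, where $\gamma$ is a convex map into a normed space with a solid cone. If $\gamma<0$ at some point of the set, then there is a positive continuous functional $\nu$ such that $\varphi+\langle\nu,\gamma\rangle\geq\varphi(w_0)$ on the set \cite[Section 8.3]{Luenberger}.
\item[(F2)] Let $f$ be a real convex function on an open convex set in finite dimensions. Then $\partial f$ is upper semicontinuous, with non-empty compact convex values. Every extreme point of $\partial f(\xi)$ is a limit of gradients at points tending to $\xi$. The subgradients of the restriction of $f$ to an affine subspace are the restrictions of those of $f$ \cite[Theorems 23.9, 24.5, and 25.6]{Rockafellar}.
\item[(F3)] In finite dimensions, linear maps commute with $\ri$, and each point of a convex set lies in the relative interior of exactly one face. If a subspace misses a non-empty relatively open convex set, then some functional vanishes on the subspace and is negative on the set \cite[Theorems 6.6, 18.2, and 11.2]{Rockafellar}.
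\item[(F4)] A real convex function on an open convex subset of a normed space which is decreasing for a solid cone is locally bounded above, and hence locally Lipschitz.
\end{itemize}

\section{Problem Formulation and Monotone Curves of Minimal Points}\label{SecPath}

We first state the program and the class of paths along which it will be relaxed. We then prove the existence theorem. The section ends with two examples in which monotone choices exist for every finite set of parameters on a path, but not for the whole path.

Let $\Omega$ be a convex subset of a normed space. Let $F:\Omega\rightrightarrows Y$ be $Y_+$-convex and $G:\Omega\rightrightarrows Z$ be $Z_+$-convex, which means that $F+Y_+$ and $G+Z_+$ have convex graphs. As in \cite{GM2}, we consider
\[
\Min\ F(x)\quad\text{such that}\quad x\in\Omega,\quad G(x)\cap(z-Z_+)\neq\emptyset.\qquad (P(z))
\]
Let $V(z)$ be the image under $F$ of the feasible set. The upper value map and the marginal map are
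\[
W(z):=V(z)+Y_+,\qquad M(z):=\Min V(z)=\Min W(z).
\]
The graph of $W$ is convex and stable under addition of $Z_+\times Y_+$.

\begin{definition}
The program is \emph{closed} if $\Graph(W)$ is closed. It is \emph{compact} if $F$ and $G$ have compact graphs and $Z_+$ is closed.
\end{definition}

Every compact program is closed.

\begin{definition}
Let $Z_0\subset Z_+$ be a cone and $U\subset Z$. A map $y:U\to Y$ is a \emph{$Z_0$-monotone selection} if $y(z)\in M(z)$ for all $z\in U$, and $y(z')\leq y(z)$ whenever $z,z'\in U$ and $z'-z\in Z_0$. If $Z_0=Z_+$, we call it a \emph{monotone selection}.
\end{definition}

\begin{definition}
Let $\kappa\geq1$. A continuous increasing map $\zeta:[0,\infty)\to Z$ is a \emph{$\kappa$-concave path} if
\[
\frac{\zeta(t)-\zeta(r)}{t-r}\leq\kappa\,\frac{\zeta(s)-\zeta(r)}{s-r}\qquad\text{whenever }0\leq r<s\leq t.
\]
\end{definition}

For $\kappa=1$ this is concavity. A path with these properties on $[0,b]$ keeps them when it is extended as a constant beyond $b$.

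\begin{lemma}\label{LemCompact}
Let the program be closed and $y_1\in M(z_1)$. The sets $C(z):=(W(z_1+z)-y_1)\cap(-Y_+)$ are compact, and they are uniformly bounded when $z$ is bounded. Every neighbourhood of $0$ in $Y$ contains $C(z)$ for all $z$ near $0$.
\end{lemma}
\begin{proof}
Suppose that $(h_n)$ is bounded, $v_n\in C(h_n)$, and $\|v_n\|\to\infty$. By convexity, $(z_1,y_1)+(h_n,v_n)/\|v_n\|\in\Graph(W)$ for large $n$. A cluster point gives a unit vector in $C(0)$, whereas $C(0)=\{0\}$. This proves boundedness. The other assertions follow because $C$ has closed graph.
\end{proof}

The next lemma contains the construction. It is stated for gains, which are to be maximized. Maximality itself does not survive limits, so we replace it by the stronger inequality (\ref{EqGain}).

\begin{lemma}\label{LemPath}
Let $E$ be a finite-dimensional space ordered by a closed convex pointed solid cone $K$. Let $e^*$ be strictly positive and $\kappa\geq1$. Assume that $A:[0,\infty)\rightrightarrows E$ has closed graph and convex values, and that
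\begin{itemize}
\item[(a)] $A(s)-K\subset A(t)$ for $s\leq t$;
\item[(b)] $(1-\varepsilon)A(r)+\varepsilon A(t)\subset A(s)$ for $r<s\leq t$ and $\varepsilon=(s-r)/(\kappa(t-r))$;
\item[(c)] every $A(t)\cap K$ is bounded, and $A(0)\cap K=\{0\}$.
\end{itemize}
Then there is an increasing map $u:[0,\infty)\to K$ with $u(t)\in A(t)$ for all $t$, such that
\begin{equation}\label{EqGain}
\langle e^*,v-u(s)\rangle\leq\Big(\frac{t-s}{t-r}\Big)^{1/\kappa}\langle e^*,v-u(r)\rangle
\end{equation}
whenever $0\leq r<s\leq t$, $v\in A(t)$, and $v\geq u(s)$.
\end{lemma}
\begin{proof}
We use induction on $\dim E$, the case $E=\{0\}$ being trivial. The set $A_\infty:=\bigcup_tA(t)$ is convex, and $A_\infty-K=A_\infty$.

\emph{Case 1: $0\notin\inte A_\infty$.} Then $A_\infty$ misses $\inte K$. Hence the convex set $A_\infty\cap K$, which contains $0$, spans a proper subspace $E'$. The cone $K\cap E'$ is solid in $E'$, and the induction hypothesis applies to $t\mapsto A(t)\cap E'$. Every $v$ allowed in (\ref{EqGain}) lies in $A_\infty\cap K\subset E'$, so the resulting map $u$ also works for $A$.

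\emph{Case 2: $0\in\inte A_\infty$.} Given $n\geq1$, put $u_0:=0$ and let $u_{i+1}$ maximize $e^*$ on the non-empty compact set $A((i+1)/n)\cap(u_i+K)$. The maps $u^n(t):=u_{\lfloor nt\rfloor}$ are increasing, and $u^n(t)\in A(t)\cap K$. Apply Helly's selection theorem to their compositions with a basis of $E^*$ formed by positive functionals. Along a subsequence, $u^n$ converges pointwise to an increasing map $\bar u$ with $\bar u(t)\in A(t)\cap K$. By (c) and the closedness of the graph, $\bar u(t)\to0$ as $t\downarrow0$. Therefore
\[
t_1:=\sup\{s:\bar u(s)\in\inte A_\infty\}>0,
\]
and $\bar u(s)\in\inte A_\infty$ for all $s<t_1$.

Let us prove (\ref{EqGain}) for $\bar u$ when $s<t_1$. Fix $r,s,t,v$ as there. Choose $\tau>t$ and $w\in A(\tau)$ with $w>\bar u(s)$. For $t<t'<\tau$ and $\varepsilon:=(t'-t)/(\kappa(\tau-t))$, property (b) gives
\[
v':=(1-\varepsilon)v+\varepsilon w\in A(t').
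\]
Since $v'>\bar u(s)$, we have $v'\geq u^n(s)$ for large $n$ in the subsequence. Let $\lfloor nr\rfloor\leq i<\lfloor ns\rfloor$ and $\varepsilon_i:=1/(\kappa(nt'-i))$. By (b), the point $u_i+\varepsilon_i(v'-u_i)$ competes in the problem defining $u_{i+1}$. Thus
\[
\langle e^*,v'-u_{i+1}\rangle\leq(1-\varepsilon_i)\langle e^*,v'-u_i\rangle\leq\exp(-\varepsilon_i)\langle e^*,v'-u_i\rangle.
\]
The sum of these $\varepsilon_i$ is a Riemann sum, which tends to $\kappa^{-1}\log\frac{t'-r}{t'-s}$. We multiply the inequalities, let $n\to\infty$, and then let $t'\downarrow t$. This gives (\ref{EqGain}).

If $t_1=\infty$, we take $u:=\bar u$. Otherwise, put $u:=\bar u$ on $[0,t_1)$ and $u(t_1):=\lim_{s\uparrow t_1}\bar u(s)\in A(t_1)$. A point above $u(t_1)$ is above every earlier $u(s)$. So (\ref{EqGain}) extends to $s=t_1$ by taking limits. The choice $r=0$, $s=t=t_1$ yields
\[
A(t_1)\cap(u(t_1)+K)=\{u(t_1)\}.
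\]
The right limit of $\bar u$ at $t_1$ belongs to this set and not to $\inte A_\infty$. Hence $u(t_1)\notin\inte A_\infty$. Consequently $t\mapsto A(t_1+t)-u(t_1)$ satisfies the hypotheses and falls under Case 1. Let $\tilde u$ be the corresponding map, and put $u(t_1+t):=u(t_1)+\tilde u(t)$. Then (\ref{EqGain}) holds if $s\leq t_1$ or $r\geq t_1$. If $r<t_1<s$, it follows by combining the inequalities for the pairs $(t_1,s)$ and $(r,t_1)$.
\end{proof}

\begin{theorem}\label{ThPath}
Let the program be closed, with $\dim Y<\infty$. Let $\zeta$ be a $\kappa$-concave path, $y_0\in M(\zeta(0))$, and $e^*\in\inte Y_+^*$. Then there is a continuous map $y:[0,\infty)\to Y$ such that
\[
y(0)=y_0,\qquad y(t)\in M(\zeta(t)),\qquad y(t)\leq y(s)\quad\text{for all }0\leq s\leq t.
\]
It is locally H\"older of order $1/\kappa$ on $(0,\infty)$. Moreover,
\begin{equation}\label{EqMain}
\langle e^*,y(s)-v\rangle\leq\Big(\frac{t-s}{t-r}\Big)^{1/\kappa}\langle e^*,y(r)-v\rangle
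\end{equation}
whenever $0\leq r<s\leq t$, $v\in W(\zeta(t))$, and $v\leq y(s)$.
\end{theorem}
\begin{proof}
Put $K:=Y_+$ and $A(t):=y_0-W(\zeta(t))$. This map has closed graph and convex values, and it satisfies (a). With $\varepsilon$ as in (b), $\kappa$-concavity says that $(1-\varepsilon)\zeta(r)+\varepsilon\zeta(t)\leq\zeta(s)$. So (b) follows from the convexity of $\Graph(W)$. Lemma~\ref{LemCompact} and the minimality of $y_0$ give (c). Let $u$ be given by Lemma~\ref{LemPath}, and put $y:=y_0-u$. Then $y$ is decreasing, $y(0)=y_0$, $y(t)\in W(\zeta(t))$, and (\ref{EqMain}) holds.

Let $s>0$. With $r=0$ and $t=s$, inequality (\ref{EqMain}) shows that $y(s)$ is the only point of $W(\zeta(s))$ below $y(s)$. Thus $y(s)\in M(\zeta(s))$. With $r=0$ and $v=y(t)$, it gives
\[
\|y(s)-y(t)\|\leq c\,(1-s/t)^{1/\kappa}\langle e^*,y_0-y(t)\rangle,
\]
which is the H\"older estimate. Continuity at $0$ follows from Lemma~\ref{LemCompact}.
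\end{proof}

For $0<\delta\leq1$, put $Z_\delta:=\{h\in Z:h+\delta\|h\|B_Z\subset Z_+\}$. If $\dim Z<\infty$, every closed cone contained in $\{0\}\cup\inte Z_+$ lies in some $Z_\delta$.

\begin{corollary}\label{CorPath}
Let the program be closed, with $\dim Y<\infty$, and let $y_0\in M(z_0)$. A continuous decreasing map with $y(0)=y_0$ and $y(t)\in M(\zeta(t))$ for all $t$ exists in each of the following cases.
\begin{itemize}
\item[(i)] $\zeta(t)=z_0+td$ for $t\geq0$, where $d\in Z_+$.
\item[(ii)] $\zeta:[0,b]\to Z$ is continuous, $\zeta(0)=z_0$, and there is $\delta\in(0,1]$ such that $\zeta(t)-\zeta(s)\in Z_\delta$ whenever $s\leq t$.
\end{itemize}
In particular, every compact program with $Z=\R$ and $Z_+=\R_+$ has a continuous monotone selection on $\Dom(M)$.
\end{corollary}
\begin{proof}
The path in (i) is $1$-concave. In (ii), fix $z^*\in Z_+^*$ of norm one. On $Z_\delta$ we have $\delta\|h\|\leq\langle z^*,h\rangle\leq\|h\|$. Hence $\zeta=\tilde\zeta\circ\sigma$, where $\sigma(t):=\langle z^*,\zeta(t)-z_0\rangle$ is continuous and increasing, and $\tilde\zeta$ is Lipschitz. Any two difference quotients $h,h'$ of $\tilde\zeta$ lie in $Z_\delta$ and have norms in $[1,1/\delta]$. So $h-\delta^2h'\in Z_+$, and $\tilde\zeta$ is $\delta^{-2}$-concave. Theorem~\ref{ThPath} applies in both cases. Finally, a compact program with $Z=\R$ and $\Dom(M)\neq\emptyset$ has a least feasible right-hand side $z_0$, and $M(z_0)\neq\emptyset$. Apply (i) with $d=1$.
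\end{proof}

We now prepare the two counterexamples. Consider the compact convex sets
\begin{align*}
Q_2&:=\{a\in[0,1]^2:a_1^2\leq1-a_2\},\\
Q_3&:=\{b\in[0,1]^3:b_1^2\leq(1-b_2)(1-b_3)\},\\
R_1&:=\{(a,b)\in Q_2\times Q_3:(b_1,b_2)=a\},\\
R_2&:=\{(a,b)\in Q_2\times Q_3:2a_1=b_1+b_3\}.
\end{align*}
Every $a\in Q_2$ occurs in a pair of $R_1$, and every $b\in Q_3$ occurs in a pair of $R_2$. We call a point of $Q_2$ or $Q_3$ \emph{full} if its last coordinate cannot be increased within that set while the other coordinates are kept fixed.

\begin{lemma}\label{LemOrbit}
There are no infinite sequences $(a^n,b^n)\in R_2$ and $(\alpha^n,\beta^n)\in R_1$ such that, for all $n$, the points $a^n$ and $\beta^n$ are full, $\alpha^n\geq a^{n+1}$, and $b^n\geq\beta^n$.
\end{lemma}
\begin{proof}
Suppose that they exist, and write $a^n=(s_n,1-s_n^2)$. Such a point is maximal in $Q_2$, and the first two coordinates of any point of $Q_3$ form a point of $Q_2$. Hence $\alpha^n=a^{n+1}$, and both $\beta^n$ and $b^n$ begin with $a^{n+1}$. If $s_{n+1}>0$, the inequality defining $Q_3$ forces $b_3^n=0$, so $s_n=s_{n+1}/2$. If $s_{n+1}=0$, fullness gives $\beta_3^n=1=b_3^n$, so $s_n=1/2$. In both cases $s_n>0$. Therefore the first case always occurs and $s_{n+1}=2s_n$ for all $n$, which is impossible in $(0,1]$.
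\end{proof}

The first example shows that $Z_\delta$ cannot be replaced by $Z_+$ in Corollary~\ref{CorPath}.

\begin{example}\label{ExStair}
Order $Z=\R^2$ and $Y=\R^2\times\R^3$ componentwise, and put
\begin{align*}
B_1&:=\{(\one+a,\one+b):(a,b)\in R_1\},\\
B_2&:=\{(2(\one+a),\one+b):(a,b)\in R_2\}.
\end{align*}
These convex sets lie between $0$ and $4\cdot\one$. They satisfy $B_1\subset B_2-Y_+$ and $B_2\subset2B_1-Y_+$. Let $\Omega:=[0,1]^3$ and
\[
F(x):=4x_3\one-x_1B_1-x_2B_2,\qquad G(x):=\{(x_1+2x_2-x_3,\ x_1+x_2-x_3)\}.
\]
This is a compact convex program, and $G(0,0,1)=\{-\one\}$. Let $0<r\leq1$. If $x$ is feasible for $z=(r,r)$, then $x_1+2x_2\leq r+x_3$, and so
\[
x_1B_1+x_2B_2\subset(r+x_3)B_1-Y_+\subset rB_1+4x_3\one-Y_+.
\]
Hence $W(r,r)=-rB_1+Y_+$. In the same way, the second constraint gives $W(2r,r)=-rB_2+Y_+$.

Put $z_n:=2^{-n}(1,1)$ and $z_n':=2^{-n}(2,1)$ for $n\geq1$. Since $z_{n+1}'\leq z_n\leq z_n'$, these points are the corners of an increasing staircase of finite length issuing from $0$. A monotone selection on it would have the form
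\[
y(z_n)=-2^{-n}(\one+\alpha^n,\one+\beta^n),\qquad y(z_n')=-2^{-n}(2(\one+a^n),\one+b^n),
\]
with $(\alpha^n,\beta^n)\in R_1$ and $(a^n,b^n)\in R_2$. Minimality makes $a^n$ and $\beta^n$ full. Monotonicity gives $\alpha^n\geq a^{n+1}$ and $b^n\geq\beta^n$. By Lemma~\ref{LemOrbit}, no such selection exists.
\end{example}

The second example shows that the assumption $\dim Y<\infty$ cannot be dropped, even for a compact program with one constraint.

\begin{example}\label{ExInfinite}
Let $Z=\R$ and $Y=\ell_\infty$, with their natural cones. Group the coordinates of $Y$ in blocks $j=1,2,\ldots$, of size two for odd $j$ and size three for even $j$. A sequence of blocks $(\omega_j)$ satisfies the $j$-th link if $(\omega_j,\omega_{j+1})\in R_2$ when $j$ is odd, and $(\omega_{j+1},\omega_j)\in R_1$ when $j$ is even. Let $\Omega$ be the set of all $x\in\ell_\infty$ such that
\[
0\leq x_j\leq2^{-j}(\one+\omega_j)\quad\text{for all }j,
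\]
for some sequence $(\omega_j)$ satisfying all the links. This set is convex and compact. Put $F(x):=\{-x\}$ and $G(x):=\{\|x\|_\infty\}$. By compactness, $M(z)\neq\emptyset$ for every $z\geq0$.

Let $z=2^{1-l}$. On the blocks $j\geq l$, the constraint $\|x\|_\infty\leq z$ is automatic. On the blocks $j<l$, it implies the upper bounds defining $\Omega$. Also, a tail $(\omega_j)_{j\geq l}$ satisfying the links $j\geq l$ can always be extended backwards. Hence a point $-x\in M(2^{1-l})$ has $x_j=2^{-j}(\one+\omega^l_j)$ for $j\geq l$, where $\omega^l$ is such a tail. The block $\omega_l^l$ is full, because the $l$-th link imposes no equation on its last coordinate. For a monotone selection we would also have $\omega^l_{l+1}\geq\omega^{l+1}_{l+1}$. Then, for large $n$, the pairs
\[
(a^n,b^n):=(\omega^{2n-1}_{2n-1},\omega^{2n-1}_{2n}),\qquad(\alpha^n,\beta^n):=(\omega^{2n}_{2n+1},\omega^{2n}_{2n})
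\]
would contradict Lemma~\ref{LemOrbit}. Thus there is no monotone selection on any interval $(0,\varepsilon)$.
\end{example}

\section{Positive Multipliers and Sensitivity Analysis}\label{SecSens}

Here we show that, on a ray, the curve of Theorem~\ref{ThPath} behaves like a scalar marginal function. Recall that Slater's condition asks for a point $x_1\in\Dom(F)$ with $G(x_1)\cap(-\inte Z_+)\neq\emptyset$.

\begin{definition}
Let $y\in M(z)$. A continuous linear operator $T:Z\to Y$ is a \emph{Lagrange multiplier} of $(P(z))$ at $y$ if
\[
y\in\Min\bigcup_{x\in\Omega}\big(F(x)+T(G(x)-z+Z_+)\big).
\]
The \emph{Lagrange process} at $(z,y)$ is given by $\mathcal{L}_{z,y}(h):=DW(z,y)(-h)$.
\end{definition}

The first notion is that of \cite{GM2}, specialized to linear processes. By \cite[Section 5]{GM2}, the second agrees with the Lagrange process defined there when $(P(z))$ is strictly feasible.

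\begin{theorem}\label{ThSens}
Let the program be closed, with $\dim Y<\infty$. Let $y_0\in M(0)$, $d\in Z_+$, and $e^*\in\inte Y_+^*$. Let $y$ be given by Theorem~\ref{ThPath} for $\zeta(t)=td$ and $\kappa=1$.
\begin{itemize}
\item[(i)] The function $g(t):=\langle e^*,y(t)\rangle$ is convex, and $y$ is absolutely continuous on bounded intervals.
\item[(ii)] Assume Slater's condition. Let $y$ be differentiable at $s>0$, and suppose that $v<y(s)$ for some $t\geq0$ and $v\in V(td)$. Then $y(s)$ minimizes a strictly positive functional on $V(sd)$, and $(P(sd))$ has a positive Lagrange multiplier $T_s$ at $y(s)$ such that
\[
y'(s)=-T_sd\in\Min DM(sd,y(s))(d)\,\cap\,\Min\mathcal{L}_{sd,y(s)}(-d).
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) For $v=y(t)$, inequality (\ref{EqMain}) is the convexity inequality for $g$. A continuous convex function is absolutely continuous on compact intervals, and $\|y(s)-y(t)\|\leq c|g(s)-g(t)|$.

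(ii) Put $\lambda:=-g'(s)$. We claim that
\begin{equation}\label{EqStable}
\langle e^*,v-y(s)\rangle+\lambda(t-s)\geq0\quad\text{if }t\geq0,\ v\in W(td),\ v\leq y(s).
\end{equation}
For $t\geq s$, inequality (\ref{EqMain}) can be rewritten as
\[
\langle e^*,y(s)-v\rangle\leq(t-s)\frac{g(r)-g(s)}{s-r},
\]
and we let $r\uparrow s$. For $t<s$, the minimality of $y(t)$ forces $v=y(s)=y(t)$, and then $\lambda=0$. This proves the claim.

By hypothesis, the constraint $v\leq y(s)$ in (\ref{EqStable}) can be satisfied strictly. Hence $\lambda>0$, and (F1) gives $\nu\in Y_+^*$ such that the strictly positive functional $y^*:=e^*+\nu$ satisfies
\[
\langle y^*,v-y(s)\rangle+\lambda(t-s)\geq0\quad\text{for all }t\geq0\text{ and }v\in W(td).
\]
Taking $v=y(t)$ and differentiating at $t=s$, we get $\langle y^*,y'(s)\rangle=-\lambda$. Taking $t=s$, we see that $y(s)$ minimizes $y^*$ on $W(sd)$. Now apply (F1) on $\Graph(W)$ with the constraint $z\leq sd$, which is strictly feasible by Slater's condition. We obtain $z^*\in Z_+^*$ with
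\begin{equation}\label{EqSupport}
\langle y^*,v-y(s)\rangle+\langle z^*,z-sd\rangle\geq0\quad\text{for all }(z,v)\in\Graph(W).
\end{equation}
Differentiation along $(td,y(t))$ gives $\langle z^*,d\rangle=\lambda$.

Define $T_sz:=-\lambda^{-1}\langle z^*,z\rangle y'(s)$. Since $y'(s)\leq0$, this operator is positive. It satisfies $T_sd=-y'(s)$ and $y^*\circ T_s=z^*$. The point $y(s)$ belongs to $\bigcup_x(F(x)+T_s(G(x)-sd+Z_+))$, and by (\ref{EqSupport}) it minimizes $y^*$ there. So $T_s$ is a Lagrange multiplier. Finally,
\[
y'(s)\in DM(sd,y(s))(d)\subset\mathcal{L}_{sd,y(s)}(-d).
\]
By (\ref{EqSupport}), $y^*$ is at least $-\lambda=\langle y^*,y'(s)\rangle$ on the larger set. Hence $y'(s)$ is minimal in both.
\end{proof}

\begin{remark}
Assume Slater's condition, and suppose that some relaxation along the ray improves $y_0$ strictly. The points $s$ at which $y(s)$ can be improved strictly then form an interval $[0,t_*)$ with $0<t_*\leq\infty$, and
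\[
y(t)=y_0-\int_0^tT_sd\,ds\qquad\text{for }0\leq t<t_*.
\]
No proper efficiency of $y_0$ is required.
\end{remark}

\section{Monotone Selections on Open Sets}\label{SecLocal}

This section is concerned with selections that do not depend on a path. We begin with the example of Luce and Raiffa \cite{LR}, written as a linear program. It explains why the results below are density statements.

\begin{example}\label{ExLR}
Order $Y=Z=\R^2$ componentwise. Let $\Omega:=\{x\in[-1,1]^2:x_1+x_2\leq0\}$, $F(x):=\{-x\}$, and $G(x):=\{x\}$. For $z=\pm(\varepsilon,-\varepsilon)$ with $0<\varepsilon<1$, we have $M(z)=\{-z\}$. If $Z_0\subset Z_+$ is a solid cone, these two parameters have a common upper bound for $Z_0$ of norm $O(\varepsilon)$. There a $Z_0$-monotone selection would lie below $(-\varepsilon,-\varepsilon)$, which is infeasible. So no neighbourhood of $0$ carries a $Z_0$-monotone selection.
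\end{example}

\begin{definition}
A point $(z,y)\in\Graph(M)$ is \emph{$Z_0$-regular} if some Lipschitz $Z_0$-monotone selection on a neighbourhood of $z$ takes the value $y$ at $z$.
\end{definition}

\begin{remark}\label{RemReduce}
Both density proofs start with the following reduction. Let the program be closed, fix $(z_1,y_1)\in\Graph(M)$, and let $C$ be as in Lemma~\ref{LemCompact}. The set $\bigcup_zC(z)$ is convex and contains $0$. Let $E$ be its span, and put
\[
E_+:=E\cap Y_+,\qquad\widetilde W(z):=C(z)+E_+,\qquad U:=\{z\in\inte Z_+:\|z\|<\eta\}.
\]
The map $\widetilde W$ has convex graph and is increasing, and its values on $U$ are closed and non-empty. A relative interior point of $\bigcup_zC(z)$ shows that $E_+$ is solid in $E$, and gives $(\bar z,\bar y)\in\Graph(\widetilde W)$ with $\bar y<0$ in $E$. We have
\[
\Min\widetilde W(z)\subset C(z),\qquad y_1+\Min\widetilde W(z)\subset M(z_1+z).
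\]
By Lemma~\ref{LemCompact}, the point $(z_1,y_1)$ is therefore a limit of $Z_0$-regular points as soon as the following holds: for all small $\eta>0$, the map $\Min\widetilde W$ has a Lipschitz $Z_0$-monotone selection on some non-empty open subset of $U$. This is trivial if $E=\{0\}$.

Otherwise we rename $E$, $E_+$, and $\widetilde W$ as $Y$, $Y_+$, and $W$. We fix $e\in\inte Y_+$ and use the scalarizing function of \cite{GW},
\begin{equation}\label{EqGauge}
f(z,y):=\min\{\tau\in\R:y+\tau e\in W(z)\},\qquad(z,y)\in U\times Y.
\end{equation}
It is finite, convex, and decreasing, and $f(z,y+\tau e)=f(z,y)-\tau$.
\end{remark}

The next lemma is a statement on arbitrary convex functions. It will provide a Lipschitz surface of minimal points.

\begin{lemma}\label{LemRidge}
Let $f$ be a real convex function on an open convex subset of a Euclidean space $E$. Let $O\subset E^*$ be open, and assume that $\Sigma:=\{\xi:\partial f(\xi)\cap O\neq\emptyset\}$ is non-empty. Then there is $\xi_0\in\Sigma$ with the following properties, where $\Theta:=\partial f(\xi_0)$ and $N$ is the subspace on which all elements of $\Theta$ agree.
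\begin{itemize}
\item[(i)] $\Theta\cap O\subset\ri\Theta$.
\item[(ii)] For every complement $H$ of $N$, there is a map $\rho$ from a neighbourhood of $0$ in $N$ into $H$ such that $\rho(0)=0$, $\xi_0+u+\rho(u)\in\Sigma$, and $\|\rho(u)-\rho(u')\|=o(\|u-u'\|)$ as $u,u'\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
Among all faces of all the sets $\partial f(\xi)$, consider those that meet $O$, and let $k$ be their least dimension. Given a $k$-dimensional subspace $H\subset E$, let $\pi:E^*\to H^*$ be the restriction map. By a fibre of $\partial f(\xi)$ we mean its intersection with a set $\pi^{-1}(h^*)$. We start with an observation.
\begin{itemize}
\item[$(*)$] If $g\in O$ is an extreme point of a fibre of $\partial f(\xi)$, then $\pi g\in\inte\pi(\partial f(\xi))$.
\end{itemize}
Indeed, the face $\Phi$ with $g\in\ri\Phi$ has dimension at least $k$. By extremality, $\pi$ is injective on $\aff\Phi$. So $\pi(\Phi)$ is a neighbourhood of $\pi g$.

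To find $\xi_0$, take a $k$-dimensional face $\Phi$ of some $\partial f(\xi)$ and a point $g\in O\cap\ri\Phi$. Choose $H$ so that $\pi$ is injective on $\aff\Phi$. Then $g$ is an extreme point of its fibre. Let $H'$ be a complement of $H$ and fix a small $\delta>0$. For small $u\in H'$, put
\[
\psi(u):=\min\{f(\xi+u+v)-\langle g,u+v\rangle+\|v\|^2:v\in H,\ \|v\|\leq\delta\}.
\]
This function is convex. The minimizer $v(u)$ is unique and tends to $v(0)=0$ as $u\to0$. Put $\xi_u:=\xi+u+v(u)$. A functional $u^*$ is a subgradient of $\psi$ at $u$ exactly when $(u^*,0)$ is a subgradient of the minimized expression at $(u,v(u))$. Thus, for small $u$,
\[
\partial\psi(u)=\{(g'-g)|_{H'}:g'\in\partial f(\xi_u),\ \pi g'=\pi g-2\langle v(u),\cdot\rangle\},
\]
which is an injective affine image of a fibre. In particular, $0$ is an extreme point of $\partial\psi(0)$. By (F2), there are points $u$ of differentiability of $\psi$ with $u$ and $\nabla\psi(u)$ as small as we wish. For such a $u$, the corresponding fibre is a single point $g_0$, which is close to $g$ and hence lies in $O$. Put $\xi_0:=\xi_u$. By $(*)$ and (F3), we have $\pi g_0\in\inte\pi(\Theta)=\pi(\ri\Theta)$. Since the fibre is a singleton, $g_0\in\ri\Theta$ and $\pi$ is injective on $\aff\Theta$. So $\dim\Theta=k$. The proper faces of $\Theta$ then miss $O$, which proves (i).

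To prove (ii), subtract $g_0$ from $f$ and from $O$. Now $0\in O$, and $\Theta$ is a neighbourhood of $0$ in the annihilator of $N$. Let $H$ be any complement of $N$, so that $\dim H=k$, and let $\pi$ refer to this $H$. Since $0\in\inte\pi(\Theta)$, the function $v\mapsto f(\xi_0+v)$ on $H$ has a strict minimum at $0$. Hence, for small $u\in N$, the function $v\mapsto f(\xi_0+u+v)$ on $H$ has a minimizer $\rho(u)$, and $\rho(u)\to\rho(0)=0$ as $u\to0$.

By upper semicontinuity,
\begin{equation}\label{EqFlat}
\sup\{\|g|_N\|:g\in\partial f(\xi)\}\to0\qquad\text{as }\xi\to\xi_0.
\end{equation}
So there is an open ball $B\subset H^*$, with centre $0$ and radius $c>0$, such that the fibres of $\partial f(\xi)$ over $B$ lie in $O$ for all $\xi$ near $\xi_0$. Every non-empty fibre has an extreme point. By $(*)$, the set $B\cap\pi(\partial f(\xi))$ is therefore open, and it is also closed in $B$. For $\xi=\xi_0+u+\rho(u)$ it contains $0$, so it equals $B$. Consequently $\xi\in\Sigma$, and
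\[
f(\xi_0+u+v)\geq f(\xi_0+u+\rho(u))+c\|v-\rho(u)\|
\]
for small $v\in H$. Take $v=\rho(u')$ and add the inequality with $u$ and $u'$ exchanged. We get
\[
2c\|\rho(u)-\rho(u')\|\leq2\max_{v\in\{\rho(u),\rho(u')\}}|f(\xi_0+u+v)-f(\xi_0+u'+v)|.
\]
By (\ref{EqFlat}), the right-hand side is $o(\|u-u'\|)$.
\end{proof}

\begin{theorem}\label{ThPointed}
Let the program be closed, with $Y$ and $Z$ finite-dimensional. Let $Z_0$ be the convex cone generated by a basis $d_1,\ldots,d_m$ of $Z$ contained in $\inte Z_+$. Then the $Z_0$-regular points are dense in $\Graph(M)$. If $Z_+=\R^m_+$, the same holds for every closed cone $Z_0\subset\{0\}\cup\inte Z_+$.
\end{theorem}
\begin{proof}
We make the reduction of Remark~\ref{RemReduce}, with $\eta$ so small that $y>\bar y$ for all $z\in U$ and $y\in\Min W(z)$. Let $f$ be given by (\ref{EqGauge}). If $-(z^*,y^*)\in\partial f(z,y)$, then $z^*\in Z_+^*$, $y^*\in Y_+^*$, and $\langle y^*,e\rangle=1$. Moreover, with $\hat y:=y+f(z,y)e$,
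\begin{equation}\label{EqNormal}
\langle z^*,z'-z\rangle+\langle y^*,y'-\hat y\rangle\geq0\qquad\text{for all }(z',y')\in\Graph(W).
\end{equation}
This follows from the subgradient inequality when $z'\in U$, and then for all $z'$ by convexity.

Put $O:=Z^*\times(-\inte Y_+^*)$ and define $\Sigma$ as in Lemma~\ref{LemRidge}. By (\ref{EqNormal}), we have $\hat y\in\Min W(z)$ for every $(z,y)\in\Sigma$. To see that $\Sigma\neq\emptyset$, take $z\in U$, a strictly positive $y^*$ with $\langle y^*,e\rangle=1$, and a minimizer $y$ of $y^*$ on $W(z)$. Then $-y^*$ is a subgradient of $f(z,\cdot)$ at $y$, and (F2) applies. Let $\xi_0=(z_0,y_0)$, $\Theta$, and $N$ be given by the lemma. Since $\partial f$ is invariant under translations along $(0,e)$, we may assume that $f(\xi_0)=0$.

Put $\mathcal{S}:=-\Theta$. By (i), the non-empty set $\Theta\cap O$ is open and closed in the convex set $\aff\Theta\cap O$, so the two sets coincide. Taking closures gives
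\begin{equation}\label{EqSection}
\mathcal{S}=\aff\mathcal{S}\cap(Z^*\times Y_+^*).
\end{equation}
For $(z^*,y^*)\in\mathcal{S}$, inequality (\ref{EqNormal}) gives $\langle z^*,\bar z-z_0\rangle\geq\langle y^*,y_0-\bar y\rangle>0$. Hence $z^*\neq0$, and $\langle z^*,d_i\rangle>0$ for all $i$.

Let $L\subset N$ be the subspace on which all elements of $\mathcal{S}$ vanish. We claim that for each $i$ there is $v_i\in\inte Y_+$ with $(d_i,-v_i)\in L$. Otherwise, $L$ misses the relatively open convex set $\{(\alpha d_i,-v):\alpha>0,\ v\in\inte Y_+\}$. By (F3), some non-zero $(z^*,y^*)$ in the span of $\mathcal{S}$ is negative on this set. Then $y^*\in Y_+^*$ and $\langle z^*,d_i\rangle\leq0$. Note that $\aff\mathcal{S}$ is the part of the span of $\mathcal{S}$ where the second component takes the value $1$ at $e$. If $y^*\neq0$, then (\ref{EqSection}) puts a positive multiple of $(z^*,y^*)$ in $\mathcal{S}$, contrary to the preceding paragraph. If $y^*=0$, then (\ref{EqSection}) shows that the compact set $\mathcal{S}$ contains a line. The claim follows.

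Define a linear map $T:Z\to Y$ by $Td_i:=v_i$. Since $(h,-Th)\in L\subset N$ for all $h\in Z$, the space $N$ has a complement $H\subset\{0\}\times Y$. Let $\rho$ be the corresponding map. For $z$ near $z_0$, put
\[
u(z):=(z-z_0,-T(z-z_0)),\qquad\xi(z):=\xi_0+u(z)+\rho(u(z)).
\]
Then $\xi(z)$ has the form $(z,w(z))$ and lies in $\Sigma$. So $y(z):=w(z)+f(\xi(z))e$ belongs to $\Min W(z)$. As $z,z'\to z_0$,
\[
\xi(z')-\xi(z)=(z'-z,-T(z'-z))+o(\|z'-z\|).
\]
The first term lies in $L$, and the restrictions to $L$ of the subgradients of $f$ tend to $0$ at $\xi_0$. Therefore $f(\xi(z'))-f(\xi(z))=o(\|z'-z\|)$, and
\[
y(z')-y(z)=-T(z'-z)+o(\|z'-z\|).
\]
The operator $T$ maps the compact set of unit vectors of $Z_0$ into $\inte Y_+$. Hence $y$ is Lipschitz and $Z_0$-monotone near $z_0$.

Finally, a closed cone in $\{0\}\cup\inte\R^m_+$ is contained in the convex cone generated by the vectors $e_i+\varepsilon\one$, where $(e_i)$ is the canonical basis and $\varepsilon>0$ is small.
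\end{proof}

With few objectives, the cone need not be shrunk and $Z$ may be any normed space.

\begin{theorem}\label{ThThree}
Let the program be closed, with $Y_+=\R^p_+$ and $p\leq3$. Then the $Z_+$-regular points are dense in $\Graph(M)$.
\end{theorem}
\begin{proof}
In Remark~\ref{RemReduce}, the space $E$ is now a coordinate subspace, because $v\in C(z)$ implies $v_ie_i\in C(z)$. After adding null objectives, we may assume that the reduced space is $\R^3$, and we take $e=\one$. For $z\in U$ and $i\neq j$, let $W_{ij}(z)$ be the projection of $W(z)$ on the coordinates $i,j$. It is closed, since $C(z)$ is compact. Put
\[
\mu_i(z):=\min_{v\in W(z)}v_i,\qquad\varphi_{ij}(z,c):=\min\{v_j:v\in W(z),\ v_i\leq c\}\quad\text{for }c>\mu_i(z).
\]
These functions and $f$ are convex and decreasing, and hence locally Lipschitz by (F4). We note that
\begin{equation}\label{EqArc}
\varphi_{ij}(z,c)>\mu_j(z)\quad\text{implies}\quad(c,\varphi_{ij}(z,c))\in\Min W_{ij}(z).
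\end{equation}
Indeed, if the first coordinate could be lowered, a convex combination with a point at which $v_j=\mu_j(z)$ would contradict the definition of $\varphi_{ij}$.

\emph{Case 1: there are $z_0\in U$ and $q\notin W(z_0)$ with $(q_i,q_j)\in W_{ij}(z_0)$ for all $i\neq j$.} Adding a small positive multiple of $\one$ to $q$, we may assume that
\[
f(z,q)>0,\qquad q_i>\mu_i(z),\qquad q_j>\varphi_{ij}(z,q_i)\quad(i\neq j)
\]
at $z=z_0$, and hence near $z_0$. The map $y(z):=q+f(z,q)\one$ is decreasing, and $y(z)\in W(z)$. Suppose that $y(z)$ is not minimal. Then $y(z)-\varepsilon e_l\in W(z)$ for some $l$ and $\varepsilon>0$. There is also a point of $W(z)$ whose other two coordinates are strictly smaller than those of $y(z)$. A suitable convex combination of the two points is strictly below $y(z)$, contrary to the definition of $f$. So $y$ is the required selection.

\emph{Case 2: for every $z\in U$, a point lies in $W(z)$ whenever its three projections lie in the sets $W_{ij}(z)$.} If $(\mu_1(z),\mu_2(z),\mu_3(z))\in W(z)$ for all $z\in U$, this is the required selection. Otherwise, after relabelling, $(\mu_1(z_0),\mu_2(z_0))\notin W_{12}(z_0)$ for some $z_0\in U$. We can then choose $c_1$ and an open neighbourhood $U_0\subset U$ of $z_0$ such that
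\[
c_1>\mu_1(z),\qquad a(z):=\varphi_{12}(z,c_1)>\mu_2(z)\qquad\text{for all }z\in U_0.
\]

Suppose first that $\varphi_{13}(z,c_1)\geq\varphi_{23}(z,a(z))$ throughout $U_0$. Put
\[
y(z):=(c_1,\ \varphi_{12}(z,c_1),\ \varphi_{13}(z,c_1)).
\]
This map is decreasing. Its three projections lie in the sets $W_{ij}(z)$, so $y(z)\in W(z)$. By (\ref{EqArc}) and the definition of $\varphi_{13}$, the point $y(z)$ is minimal.

Suppose now that $\varphi_{13}(z',c_1)<\varphi_{23}(z',c_2)$ for some $z'\in U_0$, where $c_2:=a(z')$. Near $z'$ we have $c_2>\mu_2(z)$, and we put $b(z):=\varphi_{21}(z,c_2)$. By (\ref{EqArc}), $b(z')=c_1$. By continuity, $b(z)>\mu_1(z)$ and $\varphi_{13}(z,b(z))<\varphi_{23}(z,c_2)$ near $z'$. This is the previous situation with the indices $1$ and $2$ exchanged.
\end{proof}

The number three is sharp, already for convex quadratic data.

\begin{example}\label{ExFour}
Order $Z=\R^2$ and $Y=\R^4$ componentwise. Consider the functions
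\begin{align*}
q_{13}(x)&:=2x_2^2-10x_2,&q_{14}(x)&:=(x_1+x_2)^2-5(x_1+x_2),\\
q_{24}(x)&:=2x_1^2-10x_1,&q_{23}(x)&:=(x_1-x_2)^2-5(x_1+x_2).
\end{align*}
They are convex and decreasing on $[-1,1]^2$, and $q_{13}+q_{24}=q_{14}+q_{23}$. Let
\[
\Omega:=\{(x,y)\in[-1,1]^2\times\R^4:y_i+y_j\geq q_{ij}(x)\text{ for }i=1,2\text{ and }j=3,4\},
\]
and put $F(x,y):=\{y\}$ and $G(x,y):=\{x\}$. The program is closed and satisfies Slater's condition.

Let $z\in(-1,1)^2$. Then $W(z)$ consists of the points $y$ whose four slacks $r_{ij}:=y_i+y_j-q_{ij}(z)$ are non-negative. Such a point is minimal exactly when each row and each column of the matrix $(r_{ij})$ contains a zero. Since $r_{13}+r_{24}=r_{14}+r_{23}$, this means that all the slacks vanish. So $M(z)$ is the line given by the equations $y_i+y_j=q_{ij}(z)$.

Suppose that $y$ is a monotone selection, continuous or not, on an open rectangle in $(-1,1)^2$ with sides parallel to the axes. The functions $y_1$ and $y_3$ decrease in $z_1$, and their sum does not depend on $z_1$. Hence $y_1$ depends only on $z_2$. In the same way, $y_4$ depends only on $z_1$. Then $q_{14}=y_1+y_4$ has zero mixed differences, although $\partial_1\partial_2q_{14}=2$. Thus no non-empty open subset of the square carries a monotone selection.
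\end{example}

\begin{remark}
The obstruction in Example~\ref{ExFour} cannot be seen at first order. At each point of the square, the formula
\[
-Th:=(h_2\,\partial_2q_{14},\ h_1\,\partial_1q_{23},\ h_2\,\partial_2q_{23},\ h_1\,\partial_1q_{14})
\]
defines a positive operator $T$ with $-Th\in DM(z,y)(h)$ for all $h$ and all $y\in M(z)$. What fails is the integrability of this field of operators.
\end{remark}

\begin{corollary}\label{CorClass}
Let $Z_+=\R^m_+$ and $Y_+=\R^p_+$, where $m,p\geq1$.
\begin{itemize}
\item[(i)] Every compact convex program has a monotone selection on $\Dom(M)$ if and only if $m=1$ or $p=1$.
\item[(ii)] The $Z_+$-regular points are dense in $\Graph(M)$ for every closed convex program if and only if $m=1$ or $p\leq3$.
\end{itemize}
\end{corollary}
\begin{proof}
In (i), the case $p=1$ is obvious, and the case $m=1$ is in Corollary~\ref{CorPath}. In (ii), sufficiency follows from Theorem~\ref{ThPointed} for $m=1$ and from Theorem~\ref{ThThree} for $p\leq3$. For necessity, use Examples~\ref{ExLR} and~\ref{ExFour}, respectively, after adding objectives equal to $0$ and constraint functions equal to $-1$.
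\end{proof}

\section{Conclusions}\label{SecConc}

We have determined how far the monotonicity of the scalar marginal function extends to closed convex programs with a finite-dimensional objective space. It extends from every minimal point along every $\kappa$-concave path. On rays, under Slater's condition and while strict improvement remains possible, the resulting curve is an integral of positive Lagrange multipliers. For componentwise orders and at least two constraints, path-independent selections exist densely in all such programs exactly when there are at most three objectives. For closed cones of strictly positive relaxations, they exist densely for any finite number of objectives.

Three questions remain open. First, Example~\ref{ExStair} uses five objectives: what is the least number for which an increasing path can fail to carry a monotone selection? Second, Theorem~\ref{ThThree} uses the coordinate structure of $\R^3_+$: for which other three-dimensional cones does it hold? Finally, Example~\ref{ExLR} depends on the objectives reaching a bound that no relaxation can move. If every minimal point can be improved strictly by relaxing along a fixed $d\in\inte Z_+$, does every strictly feasible parameter have a neighbourhood with a selection that is monotone for some solid cone around $d$?

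\begin{thebibliography}{99}

\bibitem{ABB} K.J. Arrow, E.W. Barankin, D. Blackwell, Admissible points of convex sets, in: Contributions to the Theory of Games II, Ann. of Math. Studies 28, Princeton University Press, 1953, 87--91.

\bibitem{Asplund} E. Asplund, A $k$-extreme point is the limit of $k$-exposed points, Israel J. Math. 1 (1963), 161--162.

\bibitem{AF} J.-P. Aubin, H. Frankowska, Set-Valued Analysis, Birkh\"auser, 1990.

\bibitem{CKKR} Y.-K. Che, J. Kim, F. Kojima, C.T. Ryan, ``Near'' weighted utilitarian characterizations of Pareto optima, Econometrica 92 (2024), 141--165.

\bibitem{Corley} H.W. Corley, Existence and Lagrangian duality for maximizations of set-valued functions, J. Optim. Theory Appl. 54 (1987), 489--501.

\bibitem{GM1} F. Garc\'ia-Casta\~no, M.A. Melguizo Padial, A set-valued Lagrange theorem based on a process for convex vector programming, arXiv:2401.10161.

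\bibitem{GM2} F. Garc\'ia-Casta\~no, M.A. Melguizo Padial, Lagrange multipliers, duality, and sensitivity in set-valued convex programming via pointed closed convex processes, arXiv:2401.07536.

\bibitem{GM3} F. Garc\'ia-Casta\~no, M.A. Melguizo Padial, Process-based Lagrange multipliers for nonconvex set-valued optimization, arXiv:2602.06186.

\bibitem{GW} C. Gerth, P. Weidner, Nonconvex separation theorems and some applications in vector optimization, J. Optim. Theory Appl. 67 (1990), 297--320.

\bibitem{Kalai} E. Kalai, Proportional solutions to bargaining situations: interpersonal utility comparisons, Econometrica 45 (1977), 1623--1630.

\bibitem{LOS} C. Lemar\'echal, F. Oustry, C. Sagastiz\'abal, The $\mathcal{U}$-Lagrangian of a convex function, Trans. Amer. Math. Soc. 352 (2000), 711--729.

\bibitem{LR} R.D. Luce, H. Raiffa, Games and Decisions, Wiley, 1957.

\bibitem{Luenberger} D.G. Luenberger, Optimization by Vector Space Methods, Wiley, 1969.

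\bibitem{MielkeTheil} A. Mielke, F. Theil, On rate-independent hysteresis models, NoDEA Nonlinear Differential Equations Appl. 11 (2004), 151--189.

\bibitem{Moreau} J.J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations 26 (1977), 347--374.

\bibitem{MT} H. Moulin, W. Thomson, Can everyone benefit from growth? Two difficulties, J. Math. Econom. 17 (1988), 339--345.

\bibitem{NWF} G.L. Nemhauser, L.A. Wolsey, M.L. Fisher, An analysis of approximations for maximizing submodular set functions I, Math. Programming 14 (1978), 265--294.

\bibitem{OSWW} B. O'Neill, D. Samet, Z. Wiener, E. Winter, Bargaining with an agenda, Games Econom. Behav. 48 (2004), 139--153.

\bibitem{Rockafellar} R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

\bibitem{Shi} D.S. Shi, Contingent derivative of the perturbation map in multiobjective optimization, J. Optim. Theory Appl. 70 (1991), 385--396.

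\bibitem{Tanino} T. Tanino, Stability and sensitivity analysis in convex vector optimization, SIAM J. Control Optim. 26 (1988), 521--536.

\bibitem{TS} T. Tanino, Y. Sawaragi, Duality theory in multiobjective programming, J. Optim. Theory Appl. 27 (1979), 509--529.

\end{thebibliography}

\end{document}
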